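# Limits of Grouping Communicating Supervisors in Multilevel Coordination Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the top-down approach to decentralized supervisory control, $n$ supervisors are divided into groups whose coordinators broadcast fixed sets of events. We study, for prefix-closed specifications, how much communication this can save and how hard it is to choose the groups. The cost is the number of foreign events observed, summed over the supervisors.

For pairwise disjoint observation alphabets, we determine the worst-case ratio between the best $d$-level scheme and the best unrestricted choice of communicated events. It is $3n/4+O(1)$ for two levels and at least $(2n-1)/3$ for any number of levels. For such alphabets, further levels improve on $d$ levels by a factor of at most $(n-1)^{1/d}$, which is tight up to a factor $d+1$ for infinitely many $n$.

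If the scheme has to ensure coobservability, it is NP-hard to find groups within a factor $cn$ of the optimum, for some constant $c>0$. This holds for disjoint alphabets, where every choice is within a factor $n-1$. If the scheme has to ensure conditional decomposability, the optimal two-level grouping for a given high-level coordinator alphabet can be computed in polynomial time.

## I. Introduction

Rudie and Wonham [1] showed that local supervisors can achieve a specification if and only if it is controllable and coobservable. Coobservability can be enforced by communicating event occurrences. Coordination control gives a systematic way to do so: a coordinator alphabet is extended until the specification becomes conditionally decomposable, which can be tested in polynomial time [2]. Every coordinator event then goes to every supervisor.

To reduce this communication, Komenda and Masopust [3] arranged the supervisors into groups, each with its own coordinator, below one high-level coordinator. They suggested choosing the groups from the matrix of shared observations, and gave no bound on the saving. Later work refined the synthesis of supervisors [4], and formed groups from shared events [5] or by clustering dependence matrices [6]. Known hardness results concern the choice of events. Minimizing a coordinator alphabet is NP-hard [7], and minimum communicated event sets are hard to approximate [8]. We know of no earlier guarantee or lower bound for the choice of groups in this setting.

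In this paper we examine three ways to improve the architecture of [3]: dropping the hierarchy, adding levels, and choosing better groups. Section III gives matching upper and lower bounds for the first two when the observation alphabets are disjoint.

For the third, the answer depends on the property required. With coobservability, no polynomial-time choice of groups has a worst-case ratio $o(n)$ unless P = NP (Theorem 9). This is the order of the ratio obtained by not grouping at all. With conditional decomposability, each high-level alphabet determines an optimal grouping, which we compute in polynomial time (Theorem 10). Thus the grouping heuristic of [3] has an exact replacement once the high-level alphabet is fixed, but the same cannot be expected for coobservability.

For some specifications our cost reduces to Dasgupta's cost of a hierarchical clustering [9], and inequality (3) below is his bound for complete graphs. His cost can be approximated within $O(\sqrt{\log n})$ [10], so the hardness in Theorem 9 has a different source. Its proof uses the results of Dinur [11] and Raz [12].

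The algorithm builds on the commutator test for factors of multilinear polynomials [13], on the use of polynomials to factor a finite relation [14], and on the equivalence test for weighted automata [15]. The new step is to treat at once the infinitely many relations defined by a generator, one for each word of the coordinator.

## II. Communication schemes of multilevel coordination control

We first fix the notation. A *generator* is a deterministic finite automaton with a partial transition function. All specifications and plants are nonempty prefix-closed languages given by generators. The prefix closure of $M$ is $\overline M$. The projection $P_B$ erases the events outside $B$. The synchronous product of languages $L_i\subseteq B_i^*$ is $\|_iL_i=\bigcap_iP_{B_i}^{-1}(L_i)$. The following fact is standard, see [3].

**Lemma 1.** If $B$ contains all events shared by two of the alphabets $B_i$, then $P_B(\|_iL_i)=\|_iP_B(L_i)$. ∎

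Let $n\ge2$. Agent (supervisor) $i\in[n]=\{1,\dots,n\}$ observes the alphabet $A_i$. We write $A_X=\bigcup_{i\in X}A_i$ and $A=A_{[n]}$. An *instance* consists of these alphabets, a set $A_c\subseteq A$ of controllable events, a plant $L\subseteq A^*$, and a specification $K\subseteq L$.

A *scheme* is a tuple of alphabets $B_i$ with $A_i\subseteq B_i\subseteq A$. Its *cost* is $\sum_i|B_i\setminus A_i|$. The *audience* of an event $e$ is $\operatorname{aud}(e)=\{i\mid e\in B_i\}$. If the $A_i$ are pairwise disjoint, each event has a unique owner and the cost is $\sum_e(|\operatorname{aud}(e)|-1)$.

As in [3], [5], an agent may disable any controllable event that it observes. We consider two criteria for a scheme to be *admissible*.

- *Separability:* $K=\|_iP_{B_i}(K)$.
- *Coobservability:* whenever $s\in K$, $a\in A_c$, and $sa\in L\setminus K$, there is $i\in\operatorname{aud}(a)$ such that no word $s'a\in K$ satisfies $P_{B_i}(s')=P_{B_i}(s)$.

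Both properties hold if all $B_i=A$, and both persist when the alphabets are enlarged. Separability implies coobservability [3]. The two coincide if $L=A^*$ and $A_c=A$, because a shortest word of $\|_iP_{B_i}(K)$ outside $K$ then violates coobservability.

**Definition 2.** A *hierarchy* $\mathcal H$ is a family of nonempty subsets of $[n]$, called groups, such that $[n]\in\mathcal H$ and any two groups are nested or disjoint. Its *depth* is the largest number of groups in a chain. A scheme is *carried by* $\mathcal H$ if every audience is a group or a singleton. The smallest group containing $i$ and $j$ is denoted by $\mathcal H(i,j)$.

Depth one is centralized coordination, and depth two is the architecture of [3]. In the latter, $[n]$ is partitioned into groups $I_j$. The high-level alphabet $S$ contains all events shared between groups. The alphabet $T_j$ of group $I_j$ satisfies $S\subseteq T_j\subseteq A_{I_j}\cup S$ and contains all events shared within $I_j$. Finally, $B_i=A_i\cup T_j$ for $i\in I_j$.

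For such a scheme, separability is equivalent to *two-level conditional decomposability*:
$$K=\|_j\,P_{A_{I_j}\cup S}(K),\tag{1}$$
$$P_{A_{I_j}\cup S}(K)=\|_{i\in I_j}P_{A_i\cup T_j}(K)\quad\text{for all }j.\tag{2}$$
Indeed, (1) and (2) give separability by substitution. Conversely, (1) follows by enlarging the alphabets. Equation (2) follows from Lemma 1, because the product over the other groups projects to a superset of $P_S(K)$ and is redundant.

**Problem 3 (Grouping problem).** Fix one of the two criteria. Let $C(\mathcal H)$ be the least cost of an admissible scheme carried by $\mathcal H$. Given an instance, find a hierarchy of depth at most $d$ that minimizes $C(\mathcal H)$.

This minimum is denoted by $C_d$, and by $C_\infty$ if the depth is not restricted. The least cost of any admissible scheme, hierarchical or not, is $C_*$.

## III. Worst-case communication of multilevel coordination

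In this section the alphabets $A_i$ are pairwise disjoint. The results hold for either criterion: the upper bounds only enlarge alphabets, and all examples have $L=A^*$ and $A_c=A$. The specifications in the examples consist of the prefixes of one word.

**Lemma 4.** The language $K=\overline{\{w\}}$ is separable for a scheme if and only if any two consecutive letters of $w$ have intersecting audiences.

*Proof.* Let $w=sabt$, where $a$ and $b$ have disjoint audiences. Then $sba\notin K$ has the same projections as $sab$, so $K$ is not separable.

Conversely, assume the condition. Let $w=st$, and let $sa$ belong to $\|_iP_{B_i}(K)$. For every $i\in\operatorname{aud}(a)$, the first letter of $t$ that belongs to $B_i$ is $a$. If the first occurrence of $a$ in $t$ had a predecessor in $t$, that predecessor would belong to one of these $B_i$, which is impossible. Hence $sa\in K$. Since the product is prefix-closed, induction on length completes the proof. ∎

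**Lemma 5.** Let $\Gamma$ be a connected loopless multigraph on $[n]$ with $m$ edges. There is an instance with $K=\overline{\{w\}}$ and $|w|=4m$ such that $C_*=2m$ and, for every hierarchy,
$$C(\mathcal H)=2\sum_{ij\in\Gamma}\bigl(|\mathcal H(i,j)|-1\bigr).$$

*Proof.* Take a closed walk $i_0,\dots,i_{2m}$ that uses every edge twice. Let $w=a_1b_1\cdots a_{2m}b_{2m}$ consist of distinct events, with $a_t$ owned by $i_{t-1}$ and $b_t$ by $i_t$. The events $b_t$ and $a_{t+1}$ have the same owner. By Lemma 4, a scheme is therefore admissible exactly when $\operatorname{aud}(a_t)$ meets $\operatorname{aud}(b_t)$ for every $t$.

These conditions concern disjoint pairs of events. Without a hierarchy, each costs one. In a hierarchy, intersecting audiences are nested, so one of them contains $\mathcal H(i_{t-1},i_t)$. Giving this audience to $a_t$ suffices. ∎

Let $\rho(\mathcal H)$ be the average of $|\mathcal H(i,j)|-1$ over all pairs $i\ne j$. Let $\rho_d(n)$ be its minimum over hierarchies of depth at most $d$. In particular, $\rho_1(n)=n-1$.

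Among any three agents, at most one pair lies in a group that omits the third. Hence $\sum_{i<j}(|\mathcal H(i,j)|-2)\ge2\binom n3$, that is,
$$\rho(\mathcal H)\ge(2n-1)/3.\tag{3}$$

**Theorem 6.** For pairwise disjoint alphabets, $C_d\le\rho_d(n)\,C_*$. For all $n$ and $d$, equality holds for an instance with $C_*>0$. For fixed $d$,
$$\rho_d(n)=\kappa_d\,n+O(1),\qquad \kappa_d=\frac23+\frac1{3\cdot4^{d-1}}.$$

*Proof.* Take an admissible scheme of cost $C_*$ and a hierarchy attaining $\rho_d(n)$. Permute the agents in the hierarchy uniformly at random. Replace every audience of size at least two by the smallest group containing it.

An event with an audience of size two had cost one, and now has expected cost $\rho_d(n)$. An event with a larger audience had cost at least two, and now has cost at most $n-1\le2\rho_d(n)$, by (3). This proves the inequality. Lemma 5 for the complete graph gives equality.

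To evaluate $\rho_d(n)$, let $F(\mathcal H)=\sum_{i,j\in[n]}|\mathcal H(i,j)|$, including the terms $i=j$. Then $\rho(\mathcal H)=F(\mathcal H)/n^2+O(1)$. We show by induction on $d$ that $F(\mathcal H)\ge\kappa_dn^3$ whenever the depth is at most $d$. This is clear for $d=1$ and for a single agent.

Otherwise, add a singleton group for each agent that belongs to no proper group. This does not increase $F$, and the depth remains at most $d$. The maximal proper groups now have sizes $x_jn$ with $\sum_jx_j=1$. By induction,
$$F(\mathcal H)/n^3\ge1-\sum_jx_j^2+\kappa_{d-1}\sum_jx_j^3.$$
For every $\kappa\in[2/3,1]$ we have
$$1-\sum_jx_j^2+\kappa\sum_jx_j^3\ge\frac12+\frac\kappa4.$$
Both sides are affine in $\kappa$, so it suffices to check the endpoints. For $\kappa=1$, use $x_j^2(1-x_j)\le x_j/4$. For $\kappa=2/3$, use
$$1-3\sum_jx_j^2+2\sum_jx_j^3=6\sum_{i<j<l}x_ix_jx_l\ge0.$$
Since $\kappa_d=1/2+\kappa_{d-1}/4$, the induction is complete. Halving the groups as evenly as possible $d-1$ times gives $F=\kappa_dn^3+O(n^2)$. ∎

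Asymptotically, the second level thus removes a quarter of the worst-case ratio of centralized coordination, and no number of levels removes more than a third. On individual instances, one more level can be worth much more.

**Theorem 7.** For pairwise disjoint alphabets, $C_d\le(n-1)^{1/d}\,C_\infty$. If $n=b^d+1$ for an integer $b\ge2$, there is such an instance with
$$C_d\ge\frac{b+d}{d+1}\,C_{d+1}>0.$$

*Proof.* Put $b=(n-1)^{1/d}$ and take an optimal hierarchy. For $j=1,\dots,d$, keep the maximal groups $I$ with $|I|-1\le b^j$. The kept groups form a hierarchy of depth at most $d$.

Every original group $I$ with $|I|\ge2$ satisfies $b^{j-1}\le|I|-1\le b^j$ for some $j$. It therefore lies in a kept group $I'$ with $|I'|-1\le b(|I|-1)$. Enlarging the audiences accordingly proves the first claim.

For the second, let $X_j=\{1,\dots,b^j+1\}$ for $j=0,\dots,d$, and let $M=(b+d)b^d$. Agent 1 owns $b^{d-j}$ events called *signals of rank $j$*. For each signal $e$ of rank $j$, every agent in $X_j\setminus\{1\}$ owns $M$ new events, called *replies to $e$*. Let $w$ be the concatenation of the words $exe$ over all signals $e$ and all replies $x$ to $e$. Put $K=\overline{\{w\}}$.

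By Lemma 4, it suffices to give the signals of rank $j$ the audience $X_j$, and some communication is necessary. Hence $0<C_{d+1}\le(d+1)b^d$.

Suppose that a hierarchy of depth at most $d$ carries an admissible scheme of cost less than $M$. Every signal of rank $j$ must reach all of $X_j$, since otherwise $M$ replies would have to be communicated. So each rank contributes at least $b^d$ to the cost.

At most $d$ groups contain agent 1. Hence, for some $j<d$, the smallest group containing $X_j$ also contains $X_{j+1}$. This rank contributes at least $b^{d+1}$. The total is at least $M$, a contradiction. ∎

In particular, the largest factor by which deeper hierarchies can improve on two levels is of order $\sqrt n$, and three levels already attain this order.

## IV. Hardness of grouping for coobservability

We now turn to the computation of the groups. A *constraint graph* of degree $\Delta$ is a directed multigraph whose adjacency matrix is symmetric with row sums $\Delta$. Each arc carries a binary relation on a set of labels. A labeling $\varphi$ of the vertices *satisfies* an arc $(u,v)$ if $(\varphi(u),\varphi(v))$ belongs to its relation. We use two published results.

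The first is the PCP theorem combined with Dinur's preprocessing lemma [11]. There are constants $\Delta_0$, $q_0$, $\eta>0$, and $\lambda\in(0,1)$ with the following property. Consider constraint graphs of degree $\Delta_0$ with $q_0$ labels whose normalized adjacency matrix has second eigenvalue at most $\lambda$. It is NP-hard to distinguish the satisfiable ones from those in which every labeling violates at least a fraction $\eta$ of the arcs.

The second is the parallel repetition theorem [12]. If a two-prover one-round game with $q_0$ answers per prover has value at most $1-\delta<1$, then its $t$-fold repetition has value at most $\beta^t$, where $\beta<1$ depends only on $\delta$ and $q_0$.

We need the following routine consequence.

**Lemma 8.** There are constants $\Delta$, $q$, and $\gamma>0$ for which the following problem is NP-hard. The input is a constraint graph of degree $\Delta$ with $N\ge2$ vertices and $q$ labels, in which at least $2\gamma\Delta|U|$ arcs leave every set $U$ of at most $N/2$ vertices. The task is to distinguish whether some labeling satisfies all arcs or every labeling satisfies at most $\gamma\Delta N$ arcs.

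*Proof.* Take a graph from the first result, and add $\Delta_0$ loops with the equality relation at every vertex. The normalized eigenvalues are now nonnegative. The second is at most $1-4\gamma$, where $\gamma=(1-\lambda)/8$.

Consider the game in which two provers label the two ends of a random arc. Suppose that the original graph is unsatisfiable and that the provers' labelings differ on a fraction $\theta$ of the vertices. They lose with probability at least $\theta/2+(\eta-\theta)/2=\eta/2$. Choose a constant $t$ for which the repeated game then has value at most $\gamma$.

Form the graph whose vertices, arcs, and labels are $t$-tuples, with relations checked componentwise. It is satisfiable if the original graph is. Otherwise every labeling, being a strategy for the repeated game, satisfies at most a fraction $\gamma$ of the arcs.

Its normalized adjacency matrix $W$ is a tensor power, so the second eigenvalue is still at most $1-4\gamma$. The number of arcs leaving $U$ is therefore
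$$\Delta\,\mathbf 1_U^{\mathsf T}(\mathrm{Id}-W)\mathbf 1_U\ge4\gamma\Delta|U|\,(1-|U|/N).\qquad∎$$

**Theorem 9.** Let the criterion be coobservability. There are constants $c>0$ and $g$ such that it is NP-hard to distinguish the following two cases, even if $L$ is finite, $K$ is controllable, and the $A_i$ are distinct singletons.

1. There is an admissible two-level scheme of cost less than $n$ with an empty high-level alphabet, groups of size at most $g$, and at most one event in each group alphabet.
2. Every admissible scheme carried by a hierarchy, of any depth, costs at least $cn^2$.

Moreover, unless P = NP, no polynomial-time algorithm finds on all such instances a hierarchy $\mathcal H$ with $C(\mathcal H)\le cn\,C_2$. This holds even though the algorithm need not output the coordinator alphabets.

*Proof.* Take a graph from Lemma 8, with labels $1,\dots,q$.

*The instance.* There is one agent for every vertex. There is also one agent, called a *helper*, for every arc $(u,v)$ with $u\ne v$ and every pair $(a,b)$ outside its relation. We put this helper into the sets $H(u,a)$ and $H(v,b)$. Thus $|H(v,a)|\le2\Delta q$ and $n\le(1+\Delta q^2)N$.

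Agent $i$ owns a single event $e_i$. The events of vertices are controllable, and those of helpers are not. For a vertex $v$, let
$$W_v=\{e_{h_1}\cdots e_{h_q}\mid h_a\in H(v,a)\text{ for }a=1,\dots,q\}.$$
Define
$$K=\overline{\bigcup\nolimits_v\bigl(\{e_v\}\cup W_v\bigr)},\qquad L=K\cup\bigcup\nolimits_vW_ve_v.$$
Each $W_v$ has bounded size, so the construction takes polynomial time. The language $K$ is controllable, since it can be left only by an event $e_v$.

Call a helper $h$ *linked to* $v$ if $\operatorname{aud}(e_h)$ meets $\operatorname{aud}(e_v)$. In $K$, the event $e_v$ occurs only after the empty word. Coobservability therefore says that, for every $v$, each word of $W_v$ contains the event of a helper linked to $v$. By the definition of $W_v$, this is equivalent to the following condition:

$(*)$ For every $v$ there is a label $a$ such that all helpers in $H(v,a)$ are linked to $v$.

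*Satisfiable graphs.* Let $\varphi$ satisfy all arcs. The sets $\{v\}\cup H(v,\varphi(v))$ are pairwise disjoint, since a common helper would exhibit a violated arc. Take them as groups, with alphabets $\{e_v\}$, and leave the other helpers as singletons.

Condition $(*)$ holds. Only helpers receive foreign events, and each receives at most one. This is case 1 with $g=1+2\Delta q$.

*A lower bound on the cost.* Let the graph and the hierarchy $\mathcal H$ be arbitrary. Among the groups and singletons of size at most $N/2$, call the maximal ones *cells*. The cells partition the agents.

A vertex $v$ is *good* if its cell contains $H(v,a)$ for some label $a$, and *bad* otherwise. Let $b(\mathcal H)$ be the number of bad vertices. It is computable in polynomial time. We claim that
$$C(\mathcal H)\ge b(\mathcal H)\,N/8.\tag{4}$$

Take an admissible scheme carried by $\mathcal H$. Call an agent *loud* if the audience of its event has more than $N/2$ members. For any other agent, this audience lies within the agent's cell. If neither $v$ nor any of its helpers is loud, all its linked helpers lie in its cell, and $v$ is good by $(*)$.

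Thus every bad vertex is loud or has a loud helper. A helper belongs to two vertices, so at least $b(\mathcal H)/2$ agents are loud. Each contributes at least $N/4$ to the cost. This proves (4).

*Unsatisfiable graphs.* Suppose that every labeling satisfies at most $\gamma\Delta N$ arcs. Give each good vertex a label that witnesses its goodness, and label the bad vertices arbitrarily. An arc between good vertices in different cells is satisfied, since otherwise one of its helpers would lie in both cells.

Each cell contains at most $N/2$ vertices, so at least $2\gamma\Delta N$ arcs join different cells. At least $\gamma\Delta N$ of them are violated and hence have a bad end. A vertex is an end of at most $2\Delta$ arcs. Therefore every hierarchy satisfies
$$b(\mathcal H)\ge\gamma N/2.\tag{5}$$
By (4), $C(\mathcal H)\ge\gamma N^2/16\ge cn^2$, where $c=\gamma/\bigl(16(1+\Delta q^2)^2\bigr)$. This is case 2.

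Finally, suppose that an algorithm returns $\mathcal H$ with $C(\mathcal H)\le cn\,C_2$. For a satisfiable graph, $C(\mathcal H)<cn^2\le\gamma N^2/16$, so (4) gives $b(\mathcal H)<\gamma N/2$. By (5), computing $b(\mathcal H)$ then solves the problem of Lemma 8. ∎

The order of this bound is optimal. For disjoint alphabets, Theorem 6 shows that every hierarchy satisfies $C(\mathcal H)\le C_1\le(n-1)C_2$.

The linear gap also remains if an event can be disabled only by its owner. The lower bound is then still valid. In the satisfiable case, broadcasting the helpers' events within their groups is admissible and costs at most $gn$.

## V. Constructive results for conditional decomposability

In this section the criterion is separability, and the alphabets $A_i$ may overlap. Let $K$ be given by a generator $G$ with state set $Q$, and let $S\subseteq A$.

An *$S$-grouping* is a partition of $[n]$ such that all events shared between groups belong to $S$ and (1) holds. Merging groups preserves this property. In particular, every group $X$ of an $S$-grouping satisfies
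$$A_X\cap A_{[n]\setminus X}\subseteq S,\qquad K=P_{A_X\cup S}(K)\,\|\,P_{A_{[n]\setminus X}\cup S}(K).\tag{6}$$

The test of [2] checks one given partition, but there are exponentially many partitions. We prove the following.

**Theorem 10.** There is an $S$-grouping that refines all $S$-groupings, and it can be computed in time polynomial in $n$, $|A|$, and $|Q|$. It is optimal in the following sense. For every admissible two-level scheme $(B_i)$ with high-level alphabet $S$, this grouping carries an admissible scheme $(B_i')$ with the same high-level alphabet and with $B_i'\subseteq B_i$ for all $i$.

### A. Coupled agents

Two events $a,b$ *commute* if $sabt\in K\Leftrightarrow sbat\in K$ for all words $s,t$. This can be tested on the minimal complete automaton of $K$, where $ab$ and $ba$ must act identically on the states.

Join agents $i$ and $j$ if they share an event outside $S$, or if some $a\in A_i\setminus S$ and $b\in A_j\setminus S$ do not commute. Call the connected components $Y_1,\dots,Y_m$ *classes*. A set $X$ satisfying (6) is a union of classes, because exchanging adjacent events private to its two sides changes neither projection. The alphabets $E_p=A_{Y_p}\setminus S$ are pairwise disjoint, and events from different $E_p$ commute.

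For $w=w_1\cdots w_r\in S^*$, let $V_w=\{0,\dots,r\}\times\{1,\dots,m\}$. We call $(t,p)\in V_w$ a *coordinate of class $p$*. A *tuple* $x$ assigns a word $x_{t,p}\in E_p^*$ to each coordinate. It represents the word
$$\langle x\rangle=x_{0,1}\cdots x_{0,m}\,w_1\,x_{1,1}\cdots x_{1,m}\cdots w_r\,x_{r,1}\cdots x_{r,m}.$$
Let $R_w=\{x\mid\langle x\rangle\in K\}$.

A word $s$ with $P_S(s)=w$ is divided by its $S$-events into $r+1$ *segments*. Projecting them onto the alphabets $E_p$ gives a tuple $x(s)$. By commutation, $s\in K$ if and only if $x(s)\in R_w$.

For tuples $x,y$ and $Z\subseteq V_w$, let $(x^Z,y^Z)$ be the pair obtained by exchanging their entries on $Z$. For distinct coordinates $u,v$, define
$$\sigma_{u,v}(x,y)=\sum_{Z\subseteq V_w}(-1)^{|Z\cap\{u,v\}|}\,[x^Z\in R_w]\,[y^Z\in R_w],$$
where a bracket is 1 if its condition holds and 0 otherwise. Two distinct classes $p,p'$ are *coupled* if $\sigma_{u,v}(x,y)\ne0$ for some $w,x,y$, some $u$ of class $p$, and some $v$ of class $p'$.

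**Lemma 11.** A set $X$ satisfying (6) does not separate coupled classes.

*Proof.* Let $U\subseteq V_w$ consist of the coordinates whose classes lie in $X$. By (6), exchanging entries on $U$ maps $R_w\times R_w$ into itself. This exchange is an involution, so replacing $Z$ by the symmetric difference $Z\triangle U$ leaves the product of brackets unchanged. If exactly one of $u,v$ belongs to $U$, it reverses the sign. Hence $\sigma_{u,v}(x,y)=0$. ∎

**Lemma 12.** The partition obtained by merging coupled classes is an $S$-grouping.

*Proof.* Events shared between classes belong to $S$. Let $s$ belong to the right-hand side of (1), and let $w=P_S(s)$. For each group, some tuple of $R_w$ agrees with $x(s)$ on the coordinates of that group. We have to show that $x(s)\in R_w$.

For each coordinate $v$, choose a finite set $D_v$ containing the $v$-entries of these tuples. Let $D=\prod_vD_v$ and $R=R_w\cap D$. Introduce a variable $z_{v,\alpha}$ for each $\alpha\in D_v$, and put
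$$z^x=\prod_vz_{v,x_v},\qquad f=\sum_{x\in R}z^x\ne0.$$

Factor $f=f_1\cdots f_l$ into irreducible polynomials over the rationals. The polynomial $f$ is homogeneous of degree one in the variables of each coordinate. Its factors are therefore homogeneous in these variables too, and each coordinate occurs in exactly one factor. This partitions $V_w$ into sets $V_1,\dots,V_l$.

The coefficient of $z^x$ in $f$ is the product of the corresponding coefficients in the factors. Hence a tuple belongs to $R$ as soon as it agrees on each $V_j$ with some member of $R$. It thus suffices to show that each $V_j$ lies within the coordinates of one group.

Suppose that $u,v\in V_j$ belong to different groups, so that $\sigma_{u,v}$ vanishes identically. Let $\alpha$ and $\beta$ be the entries at $u$ and $v$ of some tuple of $R$. For a polynomial $h$, let $h^\alpha$, $h^\beta$, and $h^{\alpha\beta}$ be the sums of its terms containing $z_{u,\alpha}$, $z_{v,\beta}$, and both, respectively. Put
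$$\theta(x,y)=z^xz^y\bigl([x_u=\alpha]-[y_u=\alpha]\bigr)\bigl([x_v=\beta]-[y_v=\beta]\bigr).$$
The exchange on $Z$ is a bijection of $D\times D$ that multiplies $\theta$ by $(-1)^{|Z\cap\{u,v\}|}$. Consequently,
$$0=\sum_{x,y\in D}\theta(x,y)\,\sigma_{u,v}(x,y)=2^{|V_w|}\sum_{x,y\in R}\theta(x,y)=2^{|V_w|+1}\bigl(ff^{\alpha\beta}-f^\alpha f^\beta\bigr).$$

Cancelling the other factors gives $f_jf_j^{\alpha\beta}=f_j^\alpha f_j^\beta$. By unique factorization, $f_j$ divides one of $f_j^\alpha$ and $f_j^\beta$, say the former. This polynomial is nonzero and has the same degree as $f_j$. So $f_j$ is a scalar multiple of it and is divisible by $z_{u,\alpha}$. This is impossible, since $f_j$ is irreducible of degree at least two. ∎

**Lemma 13.** Whether two classes $p,p'$ are coupled can be decided in polynomial time.

*Proof.* Encode $(w,x,y,u,v)$ by writing $\langle x\rangle$ with each entry $x_\nu$ replaced by the block $\mu\,x_\nu\,\#\,y_\nu\,\#$. Here $\mu$ is one of two new symbols and tells whether $\nu\in\{u,v\}$.

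We construct a nondeterministic automaton that runs two copies of $G$. Events of $S$ are fed to both copies. At the start of each block, the automaton chooses whether $\nu\in Z$. If not, it feeds $x_\nu$ to the first copy and $y_\nu$ to the second. Otherwise it feeds them the other way round.

The automaton records the sign $(-1)^{|Z\cap\{u,v\}|}$. It also checks the format of the input, including that exactly two blocks are marked, one of class $p$ and one of class $p'$. A run stops if a transition of $G$ is undefined. This requires $O(m|Q|^2)$ states.

On a valid encoding, the accepting runs correspond bijectively to the sets $Z$ with $x^Z,y^Z\in R_w$. Give each accepting state its recorded sign as a weight, and give the other states weight zero. The total weight of the runs is then $\sigma_{u,v}(x,y)$ on valid encodings and zero on other inputs.

It remains to test whether this weight is always zero, which is done as in [15]. Starting from the initial vector, repeatedly apply the transition matrices to the vectors kept so far, and keep a result if it is linearly independent of them. This gives a basis of the span of all reachable vectors. Each basis vector is reached by a word shorter than the number of states, so its entries have polynomial bit length. The weight is always zero if and only if all basis vectors are orthogonal to the vector of state weights. ∎

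### B. Computation of optimal groups

*Proof of Theorem 10.* Lemmas 11–13 give the finest $S$-grouping and its computation in polynomial time.

Let $(B_i)$ be an admissible scheme with groups $I_j$ and group alphabets $T_j$. Each group $J$ of the finest grouping lies in some $I_j$. Put $T_J=T_j\cap(A_J\cup S)$, which contains the events shared within $J$, and put $B'_i=A_i\cup T_J$ for $i\in J$.

Let $s\in\|_iP_{B_i'}(K)$. By (1) for the finest grouping, it suffices to show that $P_{A_J\cup S}(s)\in P_{A_J\cup S}(K)$ for each $J$.

For $i\in J$, choose $t_i\in K$ with the same $B_i'$-projection as $s$, and let $t$ be one of the $t_i$. All these words have the same $S$-projection. For a word $r$ with this projection, form $\hat r$ by replacing each segment by its events from $A_J$, followed by the events outside $A_J$ of the corresponding segment of $t$. By (6), every $\hat t_i$ belongs to $K$.

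For $i\in J$ we have $B_i\cap(A_J\cup S)=B'_i$, so $\hat s$ and $\hat t_i$ have the same $B_i$-projection. For $l\notin J$ we have $B_l\cap(A_J\cup S)\subseteq T_J$, so $\hat s$ and any $\hat t_i$ have the same $B_l$-projection. Separability gives $\hat s\in K$. Since $\hat s$ and $s$ have the same projection onto $A_J\cup S$, the proof is complete. ∎

**Corollary 14.** Fix $\ell$, and consider the two-level schemes satisfying (1) and (2) in which every coordinator alphabet has at most $\ell$ events. In polynomial time one can find a cheapest such scheme, including its groups, or report that there is none.

*Proof.* Enumerate the alphabets $S$ with $|S|\le\ell$. By Theorem 10, only the finest $S$-grouping needs to be considered. Its groups $J$ can be treated independently. For each, enumerate the alphabets $T$ with $S\subseteq T\subseteq A_J\cup S$ and $|T|\le\ell$.

Such a $T$ contains the events shared within $J$ and satisfies (2) if and only if every agent of $J$ is a singleton of the finest $T$-grouping. One direction follows by substituting (2) into (6). For the other, merge the agents outside $J$ into one group and project onto $A_J\cup S$ using Lemma 1. Choose a cheapest $T$ that passes this test. ∎

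By Theorem 9, the corresponding problem for coobservability is NP-hard already for $\ell=1$. The bound on the alphabets cannot be dropped from the corollary either, even when the best alphabets for each grouping are known explicitly.

**Proposition 15.** Computing $C_2$ is NP-hard for the instances of Lemma 5.

*Proof.* Let $\Gamma_0$ be a graph with $m_0$ edges and an even number $n\ge4$ of vertices. Add $nm_0+1$ copies of the complete graph, and apply Lemma 5. For groups of sizes $n_j$, each copy contributes
$$n(n-1)^2-\sum_jn_j(n_j-1)(n-n_j)$$
to the cost.

On the integers, $(x-1)(n-x)$ is largest exactly at $n/2$ and $n/2+1$. So this contribution, an even integer, is smallest exactly for two equal groups. Since $\Gamma_0$ contributes at most $2nm_0$, every optimal grouping is a bisection. If the bisection cuts $k$ edges of $\Gamma_0$, then $\Gamma_0$ contributes $(n-2)m_0+nk$. Thus $C_2$ determines the size of a minimum bisection, which is NP-hard to compute [16]. ∎

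### C. Example

The rule suggested in [3] chooses the groups from the alphabets, before the specification is considered. We show that every such rule can lose a linear factor.

Let $n$ be even, $A_i=\{a_i\}$, $A_c=A$, and $L=A^*$. Let $\mathcal H$ be any hierarchy chosen from these data. For a perfect matching $M$ of the agents, put
$$K_M=\|_{\{i,j\}\in M,\ i<j}\ \overline{\{a_ia_j\}}.$$

For matched agents $i<j$, the audiences of $a_i$ and $a_j$ must intersect, since $a_ia_j\in K_M$ and $a_ja_i\notin K_M$. Hence $C(\mathcal H)\ge\sum_{\{i,j\}\in M}(|\mathcal H(i,j)|-1)$. Averaging over all matchings and using (3), we obtain a matching with
$$C(\mathcal H)\ge\frac n2\cdot\frac{2n-1}3.$$

The algorithm of Theorem 10 with $S=\emptyset$ returns $M$ itself. Communicating one event in each pair then costs only $n/2$. ◁

## VI. Concluding remarks

For disjoint observation alphabets, we have shown that two-level coordination can be improved by a factor of order $\sqrt n$ through further levels, and by a factor $3n/4+O(1)$ by giving up the hierarchy. Neither factor can be exceeded. Choosing the groups is NP-hard to approximate within a linear factor for coobservability. For conditional decomposability it can be done exactly in polynomial time once the high-level alphabet is given.

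All bounds concern fixed sets of communicated events and the full specification. They do not cover protocols that decide at run time what to send, or schemes that save communication by passing to a sublanguage.
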